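# Douglas–Rachford and Sudoku without Global Convergence: Generic Cycles and Cantor Limit Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tovey and Liang proved that when Douglas–Rachford splitting, applied to the five-set formulation of Sudoku, converges to a non-degenerate fixed point, it does so at the rate $\sqrt5/5$. We determine how much of this survives without the convergence assumption.

Our main result is an example. Suppose that the linear relaxation of the puzzle has a non-integral point with entries in $\{0,\frac12,1\}$. This holds for every puzzle with at least two solutions, and for an explicit $9\times9$ puzzle with a unique solution. Then there is a ball of codimension one of starting points whose orbits are bounded, never meet a tie, and accumulate on a Cantor set. These orbits follow a Sturmian sequence of slope $\theta/\pi$, where $\theta=\arccos(\sqrt5/5)$ is the Friedrichs angle behind the local rate. The same puzzle has cycles of arbitrarily large period, reached from open subsets of one bounded set.

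We also show that codimension one is best possible. For every solvable puzzle, outside a closed set of starting points of Hausdorff codimension at least one, the orbit converges to a cycle at the rate $\sqrt5/5$.

**Keywords.** Douglas–Rachford · Sudoku puzzle · Friedrichs angle · Sturmian sequence · Piecewise contraction

**AMS subject classifications.** 65K10 · 90C26 · 37B10

## 1 Introduction

A Sudoku puzzle can be posed as a feasibility problem in which four finite sets encode the rules and an affine set encodes the clues. Douglas–Rachford splitting (DR) is an effective heuristic for this problem [1, 7, 12], although the convex theory does not apply. Tovey and Liang [14] explained the last phase of a successful run. Assuming convergence to a non-degenerate fixed point, they proved two facts:

- The projections onto the four finite sets become constant.
- The remaining error decays at the rate $\sqrt5/5$, whatever the size of the puzzle. This number is the cosine of a Friedrichs angle $\theta$.

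Convergence cannot be taken for granted, as the experiments of [1] show. The natural unconditional version of the result replaces the fixed point by a cycle, meaning a periodic orbit, possibly of period one. It would say that the four projections become periodic and that the iterates approach a cycle at the rate $\sqrt5/5$. The $s$-queens puzzle, which has no affine constraint, does behave in the analogous way from every starting point (Remark 4.7). For Sudoku we show that the statement is false, and we measure by how much.

1. **Aperiodic orbits.** Suppose that the puzzle has a *half-solution*, that is, a non-integral point of its linear relaxation with entries in $\{0,\frac12,1\}$. Theorem 4.1 gives a ball of codimension one of starting points whose orbits accumulate on Cantor sets. One cell chooses between two digits according to a Sturmian sequence of slope $\theta/\pi$. The angle which sets the local rate thus reappears as a rotation number.

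2. **Unbounded periods.** Under the same assumption, the same theorem gives cycles of arbitrarily large period, each reached from a ball of full dimension. All these balls lie in one bounded set.

3. **A matching upper bound.** For every solvable puzzle, Theorem 4.5 shows that the unconditional statement holds outside a closed set of codimension at least one. From a uniformly random point of a ball, the time needed for the four projections to become periodic has finite moments of all orders.

Section 5 shows that half-solutions occur in uniquely solvable puzzles of every size $s=9t^2$. All results concern the undamped iteration in exact arithmetic.

**Relation to Prior Work.** Bauschke and Noll [3] proved local convergence of DR for finite unions of convex sets. They also gave a cycle for a line and three points, and a continuous limit set for a cylinder and a spiral. Bauschke, Dao and Lindstrom [2] showed that DR for a hyperplane and two points on opposite sides of it cycles exactly when a ratio of distances is rational. They described irrational cases by Beatty sequences. There the irrational number is part of the constraint sets, whereas the Sudoku sets are defined by zeros and ones. We know of no earlier aperiodic Sudoku orbit, and of no earlier description of almost all Sudoku orbits.

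Several of our tools come from dynamics. Sturmian Cantor attractors are classical for contracted rotations of an interval [9], and we borrow from that theory the use of a function with summable jumps along a rotation orbit. There the multiplier is positive and the rotation number is a free parameter. Here the multiplier is a fixed complex number, and the construction works by matching the rotation number to its argument.

Asymptotic periodicity is known for almost every member of various families of piecewise contractions [5, 8, 11]. Those theorems do not apply directly, since the DR map of a puzzle is a single map with many neutral directions. We control these directions by the perceptron cycling theorem [4], and count itineraries by an argument in the spirit of Buzzi [6].

**Paper Organization.** Section 2 recalls two tools. Section 3 describes the problem and puts the iteration in a normal form. The main results are proved in Section 4, and Section 5 gives puzzles to which they apply.

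## 2 Preliminaries

We write $P_C$ for the projection onto $C$, $\{t\}=t-\lfloor t\rfloor$ for the fractional part, and $\mathbb 1[\cdot]$ for an indicator. The following constants are used throughout:
$$
\theta=\arccos\frac{\sqrt5}5,\qquad \rho=\frac\theta\pi=0.352416\ldots,\qquad \lambda=\frac{1+2\mathrm i}5=\frac{e^{\mathrm i\theta}}{\sqrt5},\qquad \omega=\frac{3-4\mathrm i}5 .
$$
The number $\rho$ is irrational, because $2\cos2\theta=-6/5$ is not an algebraic integer.

**Mechanical sequences.** The *mechanical sequence* of slope $\sigma\in\,]0,1[$ is
$$
b_k=\lfloor k\sigma\rfloor-\lfloor(k-1)\sigma\rfloor=\mathbb 1[\{k\sigma\}<\sigma],\qquad k\in\mathbb Z .
$$
If $\sigma=m/n$ in lowest terms, it has least period $n$. If $\sigma$ is irrational, it is called *Sturmian*, and it generates an infinite minimal subshift; see [10, Chapter 2]. In particular, the cluster points of the pasts $(b_k,b_{k-1},\ldots)$ as $k\to+\infty$ then form a Cantor subset of $\{0,1\}^{\mathbb N}$.

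**Bounded walks.** The next lemma is a form of the perceptron cycling theorem [4]. We include a proof of the version we need.

**Lemma 2.1.** *Let $B\subset\mathbb R^d$ be finite and $c_0\ge0$. There is a constant $\kappa$ with the following property. If $y_{k+1}-y_k\in B$ and $\langle y_k,y_{k+1}-y_k\rangle\le c_0$ for all $k$, then $\|y_k\|^2\le\|y_0\|^2+\kappa$ for all $k$.*

*Proof.* We may assume that $B$ contains a non-zero vector. Let $F$ range over the subspaces spanned by subsets of $B$, including $\{0\}$. Put $r=\max_{b\in B}\|b\|$, and let $\delta>0$ be the least value of $\|P_{F^\perp}b\|$ with $b\in B\setminus F$. Choose $0=\kappa_0<\kappa_1<\dots<\kappa_d$ such that
$$
\delta\sqrt{\kappa_{j+1}-\kappa_j}>c_0+r^2+r\sqrt{\kappa_j},
$$
and define $\Phi(y)=\max_F\big(\|P_{F^\perp}y\|^2+\kappa_{\dim F}\big)$. Since $\|y\|^2\le\Phi(y)\le\|y\|^2+\kappa_d$, it suffices to show that $\Phi$ does not increase along the sequence.

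Let $y'=y+b$ be one step, and let $F$, of dimension $j$, attain $\Phi(y')$. If $b\in F$, then $\Phi(y)\ge\Phi(y')$. Otherwise put $b'=P_{F^\perp}b$. Comparing $F$ with $\{0\}$ gives $\|P_Fy'\|^2\le\kappa_j$, so
$$
\langle y',b'\rangle=\langle y',b\rangle-\langle P_Fy',b\rangle\le c_0+r^2+r\sqrt{\kappa_j}.
$$
Comparing $F$ with $F+\mathbb Rb$ gives $|\langle y',b'\rangle|\ge\delta\sqrt{\kappa_{j+1}-\kappa_j}$. Hence $\langle y',b'\rangle<0$. Therefore $\|P_{F^\perp}y\|=\|P_{F^\perp}y'-b'\|\ge\|P_{F^\perp}y'\|$, and again $\Phi(y)\ge\Phi(y')$. ∎

## 3 Problem and algorithm

### 3.1 The Sudoku puzzle

We use the binary formulation of [12, 14]. Let $s\ge4$ be a perfect square, and let $V=\{1,\ldots,s\}^3$ be the set of *entries* (row, column, digit). The rules give four partitions $\mathcal G_1,\ldots,\mathcal G_4$ of $V$ into *groups* of $s$ entries. A group consists of:

- the positions of one digit in one row ($\mathcal G_1$);
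- the positions of one digit in one column ($\mathcal G_2$);
- the digits of one cell ($\mathcal G_3$);
- the positions of one digit in one sub-grid ($\mathcal G_4$).

For $i\le4$, the set $C_i\subset\{0,1\}^V$ consists of the vectors with exactly one $1$ in each group of $\mathcal G_i$. The clues define
$$
C_5=\{x\in\mathbb R^V:\ x(v)=c(v)\text{ for }v\in K\},
$$
where $c\in\{0,1\}^V$ vanishes outside $K$. It does not matter whether $K$ contains only the given entries or all entries of the given cells. Entries outside $K$ are called *free*. A *solution* is a point of $C_1\cap\dots\cap C_5$.

**Definition 3.1 (Half-solution).** A *half-solution* is a vector $p\in\{0,\frac12,1\}^V\cap C_5$ which sums to $1$ on every group and has at least one entry equal to $\frac12$.

### 3.2 Douglas–Rachford splitting

Let $\mathcal H=(\mathbb R^V)^5$, of dimension $N=5s^3$. Starting from $\mathbf z_0\in\mathcal H$, the method computes, for $i=1,\ldots,5$,
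$$
x_{k+1}=\frac15\sum_{j=1}^5z_{j,k},\qquad u_{i,k+1}\in P_{C_i}(2x_{k+1}-z_{i,k}),\qquad z_{i,k+1}=z_{i,k}+u_{i,k+1}-x_{k+1}. \tag{1}
$$

Let $\mathcal S\subset\mathcal H$ be the diagonal and $R=2P_{\mathcal S}-\mathrm{Id}$. Put
$$
\mathcal L=\{0\}^4\times(C_5-c),\qquad U=C_1\times\dots\times C_4\times\{c\}.
$$
The angle $\theta$ is the Friedrichs angle between $\mathcal S$ and $\mathcal L$ found in [14]. Iteration (1) reads
$$
\mathbf z_{k+1}=M\mathbf z_k+\mathbf q_{k+1},\qquad \mathbf q_{k+1}\in P_U(R\mathbf z_k),\qquad M=\mathrm{Id}-P_{\mathcal S}+P_{\mathcal L}R, \tag{2}
$$
where $\mathbf q_k=(u_{1,k},\ldots,u_{4,k},c)$. We call $(\mathbf q_k)_{k\ge1}$ the *itinerary* of the orbit.

For $i\le4$, call $(R\mathbf z)_i(v)$ the *score* of $v$ in its group of $\mathcal G_i$. The projection onto $U$ selects an entry of largest score in every group.

We now change coordinates. Put $\bar z=\frac14\sum_{i\le4}z_i$, and define
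$$
w_i=\bar z-z_i\quad(i\le4),\qquad \xi=\bar z+\tfrac{\mathrm i}2z_5\in\mathbb C^V .
$$
Then $\sum_iw_i=0$, the pair $(w,\xi)$ determines $\mathbf z$, and $\|\mathbf z\|^2=\sum_i\|w_i\|^2+4\|\xi\|^2$.

**Lemma 3.2 (Normal form).** *The score of $v$ in its group of $\mathcal G_i$ is $w_i(v)+\mathrm{Re}(\omega\xi(v))$. With $\bar u=\frac14\sum_{i\le4}u_i$, one step of (1) gives*
$$
w_i^+=w_i+\bar u-u_i,\qquad\text{and}\qquad \xi^+(v)=\lambda\xi(v)+\bar u(v)\ \text{ for free }v. \tag{3}
$$
*Moreover, $M$ is the identity on $E=\mathcal S^\perp\cap\mathcal L^\perp$ and preserves $E^\perp$. For $\zeta\in E^\perp$ we have $\|M\zeta\|\le\|\zeta\|/\sqrt5$, with equality if $\zeta\in M(E^\perp)$.*

*Proof.* We work at one entry. Since $x=(4\bar z+z_5)/5$, the score is $2x-z_i=w_i+(3\bar z+2z_5)/5$, as claimed. Averaging (1) over $i\le4$ gives $\bar z^+=(\bar z-z_5)/5+\bar u$, and hence the formula for $w_i^+$.

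At a free entry $u_5=2x-z_5$, so $z_5^+=(4\bar z+z_5)/5$. This gives the formula for $\xi^+$. At an entry of $K$ we have $z_5^+=4(z_5-\bar z)/5+c$.

Thus $M$ is the identity on the coordinates $w$, and multiplication by $\lambda$ on each free $\xi(v)$. On each of the remaining planes it is the orthogonal projection onto the line $4\bar z+z_5=0$. The last claims follow. ∎

### 3.3 Ties and margins

The *lead* in a group is the difference between its two largest scores, and a *tie* is a lead of zero. The *margin* $\mu(\mathbf z_0)$ is the infimum of all leads along the orbit of $\mathbf z_0$. It is well defined, since the orbit is unique until the first tie. At a fixed point, a positive margin says that the four discrete projections are locally constant. This is how non-degeneracy is used in [14].

A *comparison vector* is a difference $\mathbf g=\mathbf e_{i,v}-\mathbf e_{i,v'}$ of coordinate vectors, where $v\ne v'$ lie in one group of $\mathcal G_i$. The corresponding difference of scores is $\langle\mathbf g,R\mathbf z\rangle$. For $i'\le4$ with $i'\neq i$, the vector $\mathbf e_{i,v}-\mathbf e_{i',v}$ lies in $E$ and has inner product $1$ with $\mathbf g$. Also $RM^j=-\mathrm{Id}$ on $E$. Consequently, for every $j\ge0$,
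$$
\text{the functionals }\ \mathbf z\mapsto\langle\mathbf g,RM^j\mathbf z\rangle\ \text{ and }\ \mathbf z\mapsto\langle\mathbf g,RP_E\mathbf z\rangle\ \text{ have norm in }[1/\sqrt2,\sqrt2]. \tag{4}
$$

**Lemma 3.3.** *If $\sqrt2\|\boldsymbol\delta\|<\mu(\mathbf z_0)$, then the orbit of $\mathbf z_0+\boldsymbol\delta$ is $\mathbf z_k+M^k\boldsymbol\delta$, and it has the same itinerary as that of $\mathbf z_0$. The function $\mu$ is $\sqrt2$-Lipschitz.*

*Proof.* As long as the itineraries agree, the orbits differ by $M^k\boldsymbol\delta$. By (4), each difference of scores changes by at most $\sqrt2\|\boldsymbol\delta\|$, so the next choices agree too. This also gives $\mu(\mathbf z_0+\boldsymbol\delta)\ge\mu(\mathbf z_0)-\sqrt2\|\boldsymbol\delta\|$, an inequality which is trivial for larger $\boldsymbol\delta$. ∎

## 4 Global behavior of Douglas–Rachford splitting

We first construct the exceptional orbits, and then show that they cannot fill a set of larger dimension.

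### 4.1 Aperiodic orbits and long cycles

**Theorem 4.1 (Cantor limit sets).** *Suppose that the puzzle has a half-solution. Then the following hold for iteration (1).*

*(i) There are an entry $\alpha$ and a relatively open ball $\mathcal B$ of radius $5^{-6}$ in a hyperplane of $\mathcal H$ with the following property. Every orbit starting in $\mathcal B$ is bounded and has no ties, its cluster points form a Cantor set, and*
$$
u_{3,2k+1}(\alpha)=\lfloor(k+6)\rho\rfloor-\lfloor(k+5)\rho\rfloor\qquad\text{for all }k\ge0 .
$$

*(ii) Let $m/n$ be a continued fraction convergent of $\rho$ with $n\ge100$. There is an open ball of radius $5^{-n}/2$ in $\mathcal H$ from which every orbit converges to a cycle of least period $2n$. All these balls lie in one bounded set.*

**Remark 4.2.** Since no ties occur, the theorem does not depend on how projections are selected. The slope and the radii are the same for all puzzles and all sizes.

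The proof has two parts. We first reduce (1) to a recurrence which makes one binary decision every two steps. We then solve that recurrence.

#### 4.1.1 Reduction to one binary decision

Let $p$ be a half-solution and $H=\{v:p(v)=\frac12\}$. All entries of $H$ are free. Every group contains either one entry with $p=1$ and none of $H$, or two entries of $H$ and none with $p=1$. Regard the groups of the second kind as the edges of a multigraph on $H$.

This multigraph is $4$-regular. Orienting it along Euler circuits makes every vertex the head of two edges and the tail of two. Let $o_i(v)=1$ if $v$ is the head of its edge in $\mathcal G_i$, and $o_i(v)=-1$ otherwise. Then $\sum_io_i(v)=0$.

Fix an edge $G^*\in\mathcal G_3$, with tail $\alpha$ and head $\beta$. These are two digits of one cell, so no other group contains both. Put $\chi(\alpha)=1$, $\chi(\beta)=-1$, and $\chi=0$ elsewhere.

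For $\tau\in\mathbb R$ and $\eta\in\mathbb C$, set $h=\frac14-\tau$, $h_3=h$ and $h_1=h_2=h_4=-h/3$. Define $Z(\tau,\eta)\in\mathcal H$ by $z_1(v)=\dots=z_5(v)=p(v)$ for $v\notin H$, and by
$$
w_i(v)=\tfrac14o_i(v)+\chi(v)h_i,\qquad \xi(v)=\tfrac12\big(1+\tfrac{\mathrm i}2\big)+\chi(v)\eta\qquad\text{for } v\in H.
$$
Finally, put
$$
\Lambda=\lambda^2=\frac{-3+4\mathrm i}{25}=\frac{e^{2\pi\mathrm i\rho}}5,\qquad \nu=\frac{\lambda-1}4,\qquad \mathcal K=\Big\{\nu\sum_{j\ge1}\Lambda^{j-1}b_{-j}:\ b_{-j}\in[0,1]\Big\}.
$$

**Lemma 4.3.** *Let $|\tau|\le\frac1{20}$ and $\eta\in\mathcal K$, and suppose that $\phi=\mathrm{Re}(\omega\eta)\ne\tau$. Put $b=\mathbb 1[\phi>\tau]$. Then two steps of (1) take $Z(\tau,\eta)$ to $Z(\tau,\Lambda\eta+\nu b)$, with the following choices.*

- *The group $G^*$ selects $\alpha$ and then $\beta$ if $b=1$, and $\beta$ and then $\alpha$ if $b=0$.*
- *Every other edge selects its head and then its tail.*
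- *Every remaining group selects its entry with $p=1$ both times.*

*In the first step, the scores of $\alpha$ and $\beta$ in $G^*$ differ by $2|\phi-\tau|$. Apart from this one comparison, every selected entry beats every other entry of its group by at least $\frac1{20}$.*

*Proof.* We have $\phi=\sum_{j\ge1}a_jb_{-j}$, where
$$
a_j=\mathrm{Re}(\omega\nu\Lambda^{j-1})=\mathrm{Re}\big((1-\tfrac{\mathrm i}2)\Lambda^j\big).
$$
Here $a_1=-0.04$, $a_2=-0.0304$ and $|a_j|\le\frac{\sqrt5}2\,5^{-j}$. Hence
$$
\sum_{j\ge2}|a_j|<0.042,\qquad|\phi|<\tfrac1{12}. \tag{5}
$$
Similarly, $\omega\lambda\nu=(-24+7\mathrm i)/250$ has modulus $\frac1{10}$ and negative real part. So $\phi'=\mathrm{Re}(\omega\lambda\eta)$ lies in $[-\frac18,\frac1{40}]$. Note also that
$$
h\in[\tfrac15,\tfrac3{10}],\qquad \mathrm{Re}\big(\omega(1+\tfrac{\mathrm i}2)\big)=1,\qquad \lambda(1+\tfrac{\mathrm i}2)+1=1+\tfrac{\mathrm i}2 .
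$$
An entry $v\notin H$ has score $p(v)$. Its coordinates do not change as long as the groups choose as stated.

*First step.* For $v\in H$, the scores are
$$
\tfrac12+\tfrac14o_i(v)+\chi(v)(h_i+\phi).
$$
In $G^*$, the entries $\alpha$ and $\beta$ therefore score $\frac12+(\phi-\tau)$ and $\frac12-(\phi-\tau)$. In any other edge, the head scores $\frac34$ and the tail scores $\frac14$, except that at most one of the two is shifted. The shift has size at most $\frac1{10}+\frac1{12}<\frac15$. All other entries of an edge score $0$. This proves the claims about the first step.

For $v\in H$ we obtain
$$
u_i(v)=\tfrac12+\tfrac12o_i(v)+\chi(v)\,b\,\mathbb 1[i=3],\qquad\bar u(v)=\tfrac12+\tfrac14\chi(v)b .
$$
By (3), the new coordinates are
$$
w_i(v)=-\tfrac14o_i(v)+\chi(v)\big(h_i+\tfrac b4-b\,\mathbb 1[i=3]\big),\qquad \xi(v)=\tfrac12\big(1+\tfrac{\mathrm i}2\big)+\chi(v)\big(\lambda\eta+\tfrac b4\big). \tag{6}
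$$

*Second step.* The scores on $H$ are now
$$
\tfrac12-\tfrac14o_i(v)+\chi(v)\big(h_i+\phi'+\tfrac25b-b\,\mathbb 1[i=3]\big).
$$
In $G^*$, the entries $\alpha$ and $\beta$ score $\frac12+\psi$ and $\frac12-\psi$, where $\psi=\frac14+h+\phi'-\frac35b$. If $b=0$, then $\psi\ge\frac{13}{40}$. If $b=1$, then $\psi\le-\frac1{40}$.

In any other edge, the tail scores $\frac34$ and the head scores $\frac14$, except that at most one of them is shifted. The shift has size $|-\frac h3+\phi'+\frac25b|<\frac38$. So the tail beats the head by at least $\frac18$, and it scores at least $\frac38$.

Every edge thus reverses its first choice, and $\bar u(v)=\frac12-\frac14\chi(v)b$ on $H$. By (3), $w$ returns to its initial value, and $\eta$ is replaced by $\lambda(\lambda\eta+\frac b4)-\frac b4=\Lambda\eta+\nu b$. ∎

#### 4.1.2 Solving the recurrence

Given a sequence $(b_k)_{k\in\mathbb Z}$ in $[0,1]$, put
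$$
\eta_k=\nu\sum_{j\ge1}\Lambda^{j-1}b_{k-j}\in\mathcal K,\qquad\phi_k=\mathrm{Re}(\omega\eta_k)=\sum_{j\ge1}a_jb_{k-j}.
$$
Then $\eta_{k+1}=\Lambda\eta_k+\nu b_k$. By Lemma 4.3, we need sequences for which $b_k=\mathbb 1[\phi_k>\tau]$.

**Lemma 4.4.**

*(i) Let $(b_k)$ be the mechanical sequence of slope $\rho$, with $b_0$ and $b_1$ both replaced by $\frac12$. There is $\tau$ with $|\tau|\le\frac1{20}$ such that*
$$
(2b_k-1)(\phi_k-\tau)\ge5^{-k}\qquad\text{for all }k\ge6 .
$$

*(ii) Let $(b_k)$ be the mechanical sequence whose slope is a convergent $m/n$ of $\rho$ with $n\ge100$. There is $\tau$ with $|\tau|\le\frac1{20}$ such that*
$$
(2b_k-1)(\phi_k-\tau)\ge5^{-n}/2\qquad\text{for all }k .
$$

*Proof.* Put $d_1=a_1$ and $d_j=a_j-a_{j-1}$ for $j\ge2$. Then $\sum_{j\ge1}d_j=0$, and
$$
d_j=\mathrm{Re}\big((6+2\mathrm i)\Lambda^j\big)=5^{-j}\big(6\cos2\pi j\rho-2\sin2\pi j\rho\big)\qquad(j\ge2).
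$$
The function $6\cos2\pi t-2\sin2\pi t$ has amplitude $\sqrt{40}$ and is at least $2$ on $[-\frac14,\frac18]$. Hence
$$
d_j\ge2\cdot5^{-j}\qquad\text{if }j\ge2\text{ and }j\rho\in[-\tfrac14,\tfrac18]+\mathbb Z, \tag{7}
$$
and $\sum_{j\ge6}|d_j|\le\sqrt{40}/12500<0.00051$. The first five values are as follows.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $25^jd_j$ | $-1$ | $6$ | $614$ | $-3834$ | $7654$ |
| $\{j\rho\}$, rounded | $0.3524$ | $0.7048$ | $0.0572$ | $0.4097$ | $0.7621$ |

Let $\sigma$ be $\rho$ or $m/n$, so that $|\sigma-\rho|<10^{-4}$, and write $t_j=\{j\sigma\}$. Then
$$
0<t_3<t_1<t_4<t_2<t_5<1,\qquad t_3<0.06,\qquad t_5>0.76 .
$$

Consider the unmodified mechanical sequence of slope $\sigma$, for which $b_k=\mathbb 1[t_k<t_1]$. Summation by parts gives $\phi_k=\sum_{j\ge1}d_j\lfloor(k-j)\sigma\rfloor$. Moreover,
$$
\lfloor(k-j)\sigma\rfloor-\lfloor-j\sigma\rfloor=\lfloor k\sigma\rfloor+\mathbb 1[0<t_j\le t_k].
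$$
Since the $d_j$ sum to zero, we obtain
$$
\phi_k-\phi_0=\sum_{j\ge1:\ 0<t_j\le t_k}d_j . \tag{8}
$$
Also $b_{-1}=0$, because $\sigma<\frac12$. So $|\phi_0|<0.042$ by (5).

Suppose that $t_3\le t_k<t_5$. The terms of (8) with $j\le5$ then have the following sum.

| $t_k\in$ | $[t_3,t_1[$ | $[t_1,t_4[$ | $[t_4,t_2[$ | $[t_2,t_5[$ |
|---|---|---|---|---|
| sum | $0.039296$ | $-0.000704$ | $-0.01051904$ | $-0.00091904$ |

Each value has the sign of $2b_k-1$. Using the bound on the tail, we get, for any weights $\epsilon_j\in[0,1]$,
$$
(2b_k-1)\Big(\sum_{j\le5:\ t_j\le t_k}d_j+\sum_{j\ge6}\epsilon_jd_j\Big)>0.00019>5^{-6}\qquad\text{if }t_3\le t_k<t_5 . \tag{9}
$$

(i) Take $\sigma=\rho$, and let $\tau$ be the value $\phi_0$ of the unmodified sequence. Replacing $(b_0,b_1)=(1,0)$ by $(\frac12,\frac12)$ changes $\phi_k$ by $-d_k/2$ for $k\ge2$. For the modified sequence and $k\ge6$, formula (8) gives
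$$
\phi_k-\tau=\tfrac12d_k+\sum_{t_j<t_k}d_j=-\tfrac12d_k-\sum_{t_j>t_k}d_j .
$$
If $t_k<t_3$, then $b_k=1$. By (7), every term of the first expression is positive and $\frac12d_k\ge5^{-k}$. If $t_k>t_5$, then $b_k=0$, and the same argument applies to the second expression. The remaining case is (9).

(ii) Take $\sigma=m/n$, and put $\bar d_j=\sum_{l\ge0}d_{j+ln}$ for $1\le j\le n$. For these $j$ we have $|j\rho-j\sigma|<1/n\le0.01$. So (7) applies whenever $t_j\le t_3$ or $t_j\ge t_5$, and gives
$$
\bar d_j\ge2\cdot5^{-j}-\frac{\sqrt{40}\cdot5^{-j}}{5^n-1}\ge5^{-n}.
$$
This includes $j=n$, since $t_n=0$. Put $\tau=\phi_0-\bar d_n/2$, so that $|\tau|\le\frac1{20}$. By (8),
$$
\phi_k-\tau=\tfrac12\bar d_n+\sum_{j<n:\ t_j\le t_k}\bar d_j=-\tfrac12\bar d_n-\sum_{j<n:\ t_j>t_k}\bar d_j .
$$
The first expression settles the case $t_k<t_3$, and the second settles the case $t_k\ge t_5$. The remaining case is again (9). ∎

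*Proof of Theorem 4.1.* (i) Take $\tau$ and $(b_k)$ from Lemma 4.4(i), and start at $\mathbf z_0^*=Z(\tau,\eta_6)$. By Lemma 4.3, $\mathbf z^*_{2k}=Z(\tau,\eta_{k+6})$ and $u_{3,2k+1}(\alpha)=b_{k+6}$ for all $k\ge0$. This orbit is bounded.

Let $\mathbf g=\mathbf e_{3,\alpha}-\mathbf e_{3,\beta}$. By (4), $P_E\mathbf g\ne0$. Define
$$
\mathcal B=\{\mathbf z_0^*+\boldsymbol\delta:\ \langle P_E\mathbf g,\boldsymbol\delta\rangle=0,\ \|\boldsymbol\delta\|<5^{-6}\}.
$$
We show by induction that the orbit of $\mathbf z_0^*+\boldsymbol\delta$ has no ties and equals $\mathbf z_j^*+M^j\boldsymbol\delta$.

Comparisons which are won by at least $\frac1{20}$ keep their outcome, because they change by at most $\sqrt2\cdot5^{-6}$. The only other comparison is that of $\alpha$ with $\beta$ in $G^*$ at time $2k$. It is won by at least $2\cdot5^{-k-6}$. The component $P_E\boldsymbol\delta$ does not affect it, so it changes by
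$$
|\langle\mathbf g,RM^{2k}P_{E^\perp}\boldsymbol\delta\rangle|\le\sqrt2\cdot5^{-k}\|\boldsymbol\delta\|<2\cdot5^{-k-6}.
$$
This completes the induction.

Since $M^j\boldsymbol\delta\to P_E\boldsymbol\delta$, it remains to find the cluster points of $(\mathbf z_j^*)$. The map $(b_{-j})_{j\ge1}\mapsto\nu\sum_j\Lambda^{j-1}b_{-j}$ is continuous. It is injective on sequences of zeros and ones, because $|\Lambda|<\frac12$. The cluster points of the even iterates are therefore a homeomorphic image of the Cantor set of Section 2.

The same holds for the odd iterates, since (6) depends continuously and injectively on $(b,\eta)$. The two Cantor sets are disjoint, as their values of $w_1(\alpha)$ differ. Their union is thus a Cantor set.

(ii) Take $\tau$ and $(b_k)$ from Lemma 4.4(ii). By Lemma 4.3, the orbit $(\mathbf z_j^*)$ of $Z(\tau,\eta_0)$ has period $2n$ and margin at least $5^{-n}$. Any period of its itinerary is even, because the edges other than $G^*$ alternate. Since $(b_k)$ has least period $n$, the itinerary has least period $2n$.

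Let $\|\boldsymbol\delta\|<5^{-n}/2$. By Lemma 3.3, the orbit of $\mathbf z_0^*+\boldsymbol\delta$ approaches $\mathbf z_j^*+P_E\boldsymbol\delta$, which is itself an orbit with the same itinerary. Its least period is therefore $2n$. Finally, the points $Z(\tau,\eta)$ with $|\tau|\le\frac1{20}$ and $\eta\in\mathcal K$ form a bounded set. ∎

### 4.2 Almost every orbit converges to a cycle

If $\mu(\mathbf z_0)>0$, let $T(\mathbf z_0)$ be the least value of $k_0+\ell$, over $k_0\ge0$ and $\ell\ge1$, such that $\mathbf q_{k+\ell}=\mathbf q_k$ for all $k>k_0$. Put $T(\mathbf z_0)=+\infty$ if there is no such pair, or if $\mu(\mathbf z_0)=0$.

**Theorem 4.5 (Generic cycles).** *Suppose that the puzzle has a solution. Then every orbit of (1) is bounded, and the following hold.*

*(i) The set $\{\mu=0\}$ is closed and has Hausdorff dimension at most $N-1$.*

*(ii) If $\mu(\mathbf z_0)>0$, then the itinerary is eventually periodic. Moreover, there are a periodic orbit $(\mathbf z_k^\circ)$ and a constant $\kappa\ge0$ such that*
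$$
\|\mathbf z_k-\mathbf z_k^\circ\|=\kappa\big(\sqrt5/5\big)^k\qquad\text{for all large }k .
$$

*(iii) For all $r,\gamma>0$, the set $\{\|\mathbf z_0\|\le r:\ T(\mathbf z_0)>t\}$ has volume $O(t^{-\gamma})$ as $t\to+\infty$. The implied constant depends on $r$, $\gamma$ and the puzzle.*

*Proof.* Fix $r$ and consider starting points with $\|\mathbf z_0\|\le r$. Constants may depend on $r$ and on the puzzle. Let $A$ be the number of comparison vectors.

*Step 1: boundedness.* Write $\zeta_k=P_{E^\perp}\mathbf z_k$ and $y_k=-P_E\mathbf z_k$. By (2) and Lemma 3.2,
$$
\zeta_{k+1}=M\zeta_k+P_{E^\perp}\mathbf q_{k+1},\qquad y_{k+1}=y_k-P_E\mathbf q_{k+1},\qquad R\mathbf z_k=y_k+R\zeta_k .
$$
Since $M$ is a strict contraction on $E^\perp$, the $\zeta_k$ are uniformly bounded.

A solution $x^\star$ gives a point $\mathbf q^\star=(x^\star,x^\star,x^\star,x^\star,c)\in U$, which lies in $\mathcal S+\mathcal L=E^\perp$. All points of $U$ have the same norm, so $\langle R\mathbf z_k,\mathbf q_{k+1}-\mathbf q^\star\rangle\ge0$. Hence
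$$
\langle y_k,y_{k+1}-y_k\rangle=\langle y_k,\mathbf q^\star-\mathbf q_{k+1}\rangle\le\langle R\zeta_k,\mathbf q_{k+1}-\mathbf q^\star\rangle,
$$
and the right side is uniformly bounded. By Lemma 2.1, all the orbits under consideration stay in a ball $X$, centered at $0$, of some radius $D$.

The matrix $P_E$ is rational and $U$ consists of integer vectors. So the vectors $P_E(\mathbf z_k-\mathbf z_0)$ lie in a fixed lattice. Being bounded, they lie in a finite set $Y$ which does not depend on $\mathbf z_0$.

*Step 2: counting itineraries.* Let $W_n$ be the set of words $(\mathbf q_1,\ldots,\mathbf q_n)$ produced without ties from starting points in $X$. We claim that $|W_n|\le e^{o(n)}$.

Fix $\ell\ge1$, and consider the sets
$$
\Big\{\mathbf z:\ \Big\langle\mathbf g,\ R\Big(M^j\mathbf z+\sum_{t=1}^jM^{j-t}\mathbf q_t\Big)\Big\rangle=0\Big\}, \tag{10}
$$
where $0\le j<\ell$, $\mathbf g$ is a comparison vector, and $\mathbf q_1,\ldots,\mathbf q_j\in U$. By (4) they are hyperplanes. They are finite in number and fall into at most $A\ell$ parallel classes.

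Choose $\delta>0$ smaller than the distance between any two distinct parallel hyperplanes of this family. A convex set of diameter at most $\delta$ meets at most $A\ell$ of the hyperplanes. These determine at most $(2A\ell+1)^N$ sign patterns on it. In the absence of ties, the sign pattern of a point determines its first $\ell$ choices.

Consequently, any set of diameter at most $\delta$ produces at most $(2A\ell+1)^N$ words of length $\ell$ without ties. The points which produce a given word are all moved by the same nonexpansive affine map, so their images again have diameter at most $\delta$. Covering $X$ by finitely many such sets and iterating, we obtain
$$
\limsup_{n\to\infty}\frac{\log|W_n|}n\le\frac{N\log(2A\ell+1)}\ell .
$$
Letting $\ell\to\infty$ proves the claim.

*Step 3: small margins are rare.* On an orbit without ties, for $k\ge n$ we have
$$
\mathbf z_k=P_E\mathbf z_0+f_k+\sum_{j=0}^{n-1}M^jP_{E^\perp}\mathbf q_{k-j}+M^n\zeta_{k-n},\qquad f_k\in Y. \tag{11}
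$$
The last term has norm at most $D\,5^{-n/2}$. The two middle terms together take at most $|Y||W_n|$ values.

Starting points whose orbit has a tie lie in countably many hyperplanes of the form (10), which is a null set. Consider any other starting point with $\mu(\mathbf z_0)\le\varepsilon$. Then $|\langle\mathbf g,R\mathbf z_k\rangle|\le2\varepsilon$ for some $k$ and $\mathbf g$. Let $n$ be the least integer with $5^{-n/2}\le\varepsilon$. There are two cases.

- If $k\ge n$, then (11) and (4) place $\mathbf z_0$ in one of $A|Y||W_n|$ slabs of width $O(\varepsilon)$.
- If $k<n$, then (4) places $\mathbf z_0$ in a slab of width $O(\varepsilon)$ determined by $\mathbf g$ and a word of $W_k$.

By Step 2, the total number of slabs is at most $e^{o(n)}=\varepsilon^{-o(1)}$. Therefore
$$
\mathrm{vol}\{\|\mathbf z_0\|\le r:\ \mu(\mathbf z_0)\le\varepsilon\}\le\varepsilon^{1-o(1)}\qquad(\varepsilon\to0). \tag{12}
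$$
Since $\mu$ is Lipschitz, the set $\{\mu=0\}$ is closed. For the same reason, (12) shows that the $\varepsilon$-neighborhood of any bounded part of it has volume at most $\varepsilon^{1-o(1)}$. Each bounded part thus has upper Minkowski dimension at most $N-1$. This proves (i).

*Step 4: positive margins force periodicity.* Suppose that $\mu(\mathbf z_0)>\varepsilon$. Let $n$ be the least positive integer with $2\sqrt2\,D\,5^{-n/2}\le\varepsilon$. Among the times $n,\ldots,n+|Y||W_n|$, there are two, $k<k'$, with the same $f$ and the same last $n$ choices. By (11),
$$
P_E\mathbf z_k=P_E\mathbf z_{k'},\qquad\sqrt2\,\|\mathbf z_k-\mathbf z_{k'}\|\le\varepsilon<\mu(\mathbf z_k).
$$
By Lemma 3.3, the points $\mathbf z_k$ and $\mathbf z_{k'}$ have the same itinerary. Hence
$$
T(\mathbf z_0)\le n+|Y||W_n|\le\varepsilon^{-o(1)} .
$$
Taking $\varepsilon=t^{-2\gamma}$ and using (12) proves (iii).

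From time $k$ on, both $\mathbf q_{j+1}$ and $P_E\mathbf z_j$ have period $k'-k$. The recurrence for $\zeta_j$ is a strict contraction with periodic forcing, so it has a unique solution $\zeta_j^\circ$ of that period. Put $\mathbf z_j^\circ=P_E\mathbf z_j+\zeta_j^\circ$ for $j\ge k$, and extend this sequence periodically. Then
$$
\mathbf z_j-\mathbf z_j^\circ=M^{j-k}(\zeta_k-\zeta_k^\circ)\qquad(j\ge k).
$$
By Lemma 3.2, the norm of this difference is divided by exactly $\sqrt5$ at every step after the first. By continuity of the scores, the same entries win at $\mathbf z_j^\circ$ as at $\mathbf z_j$, so $(\mathbf z_j^\circ)$ is an orbit. This proves (ii). ∎

Theorems 4.1 and 4.5 together give the exact size of the exceptional set.

**Corollary 4.6.** *Suppose that the puzzle has both a solution and a half-solution. Then the set of starting points which have an orbit not converging to any cycle has Hausdorff dimension exactly $5s^3-1$.*

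**Remark 4.7 (The $s$-queens puzzle).** In the formulation of [14], all four sets of the $s$-queens puzzle are finite. So $\mathcal L=\{0\}$ and $M=P_E$. For $s\ge4$, Step 1 applies as before, since the unequal norms of the points of $U$ only change a constant. Then $\mathbf z_k=P_E\mathbf z_{k-1}+\mathbf q_k$ takes finitely many values, and their number is bounded on bounded sets of starting points.

If ties are broken by a rule which depends only on the current iterate, every orbit therefore lands exactly on a cycle, and the periods are bounded on bounded sets. Neither part of Theorem 4.1 can occur for this puzzle.

## 5 Examples

### 5.1 Puzzles with several solutions

The average of two distinct solutions is a half-solution. So Theorem 4.1 and Corollary 4.6 apply to every puzzle with more than one solution. This includes the empty grid of each size, starting with $4\times4$.

### 5.2 Puzzles with a unique solution

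Half-solutions are known to Sudoku players as *bivalue universal graves*. The position below is a standard illustration of that pattern, which we recall from [13] and verify here. Single digits are clues, and the $21$ cells with a bracketed pair are empty.

$$
\begin{array}{ccc|ccc|ccc}
1&7&4&8&3&2&5&9&6\\
5&9&3&4&6&1&2&7&8\\
6&8&2&9&5&7&[34]&[34]&1\\ \hline
{[28]}&6&7&5&[12]&[48]&9&[13]&[34]\\
{[28]}&1&9&7&[48]&3&6&[24]&5\\
4&3&5&[12]&9&6&8&[12]&7\\ \hline
3&[24]&1&6&[28]&[48]&7&5&9\\
9&[24]&8&[12]&7&5&[13]&6&[34]\\
7&5&6&3&[14]&9&[14]&8&2
\end{array}
$$

In every row, column and sub-grid, each missing digit occurs in exactly two brackets, and no other digit occurs in a bracket. Giving weight $1$ to the clues and weight $\frac12$ to the bracketed digits thus defines a half-solution.

To see that the solution is unique, write $ij$ for the cell in row $i$ and column $j$. Column 4 lacks only the digits $1$ and $2$. If cell $64$ held $1$, we would get in turn
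$$
68=2,\quad84=2,\quad82=4,\quad89=3,\quad49=4,
$$
and no digit would remain for cell $58$. So $64=2$. The remaining cells are then forced, in this order:
$$
\begin{gathered}
68=1,\ \ 84=1,\ \ 95=4,\ \ 97=1,\ \ 76=8,\ \ 46=4,\ \ 49=3,\ \ 89=4,\ \ 82=2,\ \ 72=4,\\
75=2,\ \ 87=3,\ \ 37=4,\ \ 38=3,\ \ 55=8,\ \ 45=1,\ \ 51=2,\ \ 41=8,\ \ 58=4,\ \ 48=2 .
\end{gathered}
$$
The result is a valid grid. Its digit in cell $48$ is not one of the bracketed pair. Along the orbits of Theorem 4.1, none of the four discrete projections ever selects this entry, so none of them is ever the solution.

The example extends to every size $s=9t^2$. Let $(A_{ij})$ be the solved grid above, and let $(B_{i'j'})$ be any solved $t^2\times t^2$ grid. Index rows by pairs $(i,i')$ and columns by pairs $(j,j')$, and take as sub-grids the products of sub-grids. The digits $(A_{ij},B_{i'j'})$ form a solved grid of size $s$.

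Now erase the same $21$ cells in the copy $i'=j'=1$. All missing digits have second component $B_{11}$, and they obey exactly the constraints of the $9\times9$ puzzle. The resulting puzzle therefore has a unique solution and a half-solution.

## 6 Conclusions

For every solvable Sudoku puzzle, the rate $\sqrt5/5$ of [14] holds from almost every starting point, provided the limit is allowed to be a cycle. For solvable puzzles with a half-solution, this cannot be improved in two respects. The periods are unbounded on a bounded set of starting points, and the exceptional set has codimension exactly one. The exceptional orbits we construct have rotation number $\theta/\pi$, given by the same Friedrichs angle as the rate. We have not determined whether an aperiodic orbit without ties can start at a rational point, or what the corresponding picture is for the damped method.

## References

[1] F. J. Aragón Artacho, J. M. Borwein and M. K. Tam. Recent results on Douglas–Rachford methods for combinatorial optimization problems. *J. Optim. Theory Appl.* 163 (2014), 1–30.

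[2] H. H. Bauschke, M. N. Dao and S. B. Lindstrom. The Douglas–Rachford algorithm for a hyperplane and a doubleton. *J. Global Optim.* 74 (2019), 79–93.

[3] H. H. Bauschke and D. Noll. On the local convergence of the Douglas–Rachford algorithm. *Arch. Math.* 102 (2014), 589–600.

[4] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26 (1970), 229–235.

[5] H. Bruin and J. H. B. Deane. Piecewise contractions are asymptotically periodic. *Proc. Amer. Math. Soc.* 137 (2009), 1389–1395.

[6] J. Buzzi. Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems* 21 (2001), 1371–1377.

[7] V. Elser, I. Rankenburg and P. Thibault. Searching with iterated maps. *Proc. Natl. Acad. Sci. USA* 104 (2007), 418–423.

[8] J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

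[9] M. Laurent and A. Nogueira. Rotation number of contracted rotations. *J. Mod. Dyn.* 12 (2018), 175–191.

[10] M. Lothaire. *Algebraic Combinatorics on Words.* Cambridge University Press, 2002.

[11] A. Nogueira, B. Pires and R. A. Rosales. Topological dynamics of piecewise λ-affine maps. arXiv:1605.03470, 2016.

[12] J. Schaad. *Modeling the 8-queens problem and Sudoku using an algorithm based on projections onto nonconvex sets.* Master's thesis, University of British Columbia, 2010.

[13] A. Stuart. BUG (Bivalue Universal Grave). Strategy page at SudokuWiki.org.

[14] R. Tovey and J. Liang. The fun is finite: Douglas–Rachford and Sudoku puzzle — finite termination and local linear convergence. arXiv:2009.04018, 2020.
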